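# The Price of Removing AllReduce from SlowMo: Tight Bounds for Any Number of Momentum Buffers

Claude

*Autonomous unpublished manuscript*

## Abstract

SlowMo alternates $\tau$ steps of a base optimizer with an exact average and a momentum update. Wang et al. (2020) found in experiments that the exact average can be dropped when the base optimizer gossips, and left this variant unanalyzed. We determine the worst-case cost of dropping it for smooth non-convex losses with bounded noise and heterogeneity. The base optimizer is constant-step SGD with doubly stochastic gossip at a fixed mixing rate. Each of the $m$ workers applies the same linear, constant-coefficient outer rule to its own displacement, using $p$ private buffers whose momentum factors have modulus at most one.

For each fixed $p$, the best such rule attains linear speedup after
$$\Theta\big((m\tau)^{(2p+3)/(2p+1)}\big)$$
rounds, whereas $O(m\tau)$ rounds suffice with the exact average. The upper bound is attained by a cascade of buffers. The lower bound holds for $\tau\ge3$ and $m$ divisible by four, on explicit networks that can be arbitrarily close to exact averaging. On the directed networks in this family, the original one-buffer rule needs $\Omega(m^3\tau^3)$ rounds under every tuning, the same order as with no momentum.

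## 1 Introduction

Many communication-efficient training methods wrap an outer optimizer around a base algorithm. Examples include BMUF (Chen & Huo, 2016), SlowMo (Wang et al., 2020) and DiLoCo (Douillard et al., 2023). These methods synchronize all workers by AllReduce before each outer update. For SlowMo over Local SGD, Wang et al. obtain the linear-speedup rate $O(1/\sqrt{m\tau T})$ once the number of rounds satisfies $T\ge m^3\tau^3$. A large outer learning rate reduces this requirement to $T\gtrsim m\tau$, because the method then imitates mini-batch SGD (Karimireddy et al., 2020; Woodworth et al., 2020).

Section 6 of Wang et al. introduces *SlowMo-noaverage*, which omits the AllReduce and relies on the gossip inside the base optimizer. It performed about as well as SlowMo in their experiments. They took this as evidence that the momentum update matters more than the synchronization, and deferred further study.

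We show that, in the worst case, no fixed number of momentum buffers fully replaces the exact average. Without that average, a worker's displacement contains both gradient information and a correction toward its neighbors. The outer rule must amplify the first without destabilizing the second. The number of buffers determines how well it can do so.

Our results concern linear outer rules with constant coefficients and momentum factors of modulus at most one, run on top of constant-step gossip SGD.

- **Upper bound.** A cascade of $p$ private buffers reaches gradient norm $\epsilon$ in $O(\epsilon^{-4}/(m\tau)+\epsilon^{-2-1/(p+1)})$ rounds. This holds on any doubly stochastic network with a fixed mixing rate, including directed and time-varying ones (Theorem 1).
- **Lower bound.** For small $\epsilon$, $\tau\ge3$ and $4\mid m$, no rule with $p$ buffers improves the second term. The rule may be tuned to the network and judged by its best iterate in mean square (Theorem 2).
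- **The original rule.** On the directed networks in our family, SlowMo-noaverage needs $\Omega(\epsilon^{-3})$ rounds under the same conditions (Theorem 3).

The exponent of $m\tau$ in the linear-speedup threshold is therefore $3,\ 5/3,\ 7/5,\dots$ for the best rules with $0,1,2,\dots$ buffers.

## 2 Slow Momentum without the Exact Average

The workers minimize $f=\frac1m\sum_i f_i$ from a common initial point $x_0$. Worker $i$ has a stochastic gradient oracle, written $\nabla F_i(x;\xi)$. Round $t$ begins with $\tau$ base steps,
$$x^{(i)}_{t,k+1}=\sum_{j}(W_{t,k})_{ij}\Big(x^{(j)}_{t,k}-\gamma\nabla F_j\big(x^{(j)}_{t,k};\xi^{(j)}_{t,k}\big)\Big),\qquad 0\le k<\tau. \tag{1}$$
Stochastic gradient push (SGP; Assran et al., 2019) has this form when its matrices are doubly stochastic, as they are on the one-peer exponential graph. Taking $W_{t,k}=I$ gives a local step.

Each worker then computes its own displacement $d_t=x_{t,0}-x_{t,\tau}$. A **$p$-buffer rule** keeps model-sized vectors $u_t=(u_t^1,\dots,u_t^p)$, initially zero, and sets
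$$x_{t+1,0}=x_{t,0}-\alpha d_t-\mathsf c^\top u_t,\qquad u_{t+1}=\mathsf A u_t+\mathsf b\,d_t. \tag{2}$$
The coefficients $\alpha\in\mathbb R$, $\mathsf b,\mathsf c\in\mathbb R^p$ and $\mathsf A\in\mathbb R^{p\times p}$ are common to all workers and rounds. The eigenvalues of $\mathsf A$ are the *momentum factors*, and we require them to have modulus at most one. Buffers are never communicated.

SlowMo-noaverage is the case $p=1$, $\mathsf A=\beta$, $\mathsf b=1$, $\mathsf c=\alpha\beta$, after rescaling its buffer by $\gamma$. The class also contains the Lookahead step (Zhang et al., 2019), outer Nesterov momentum, and quasi-hyperbolic momentum (Ma & Yarats, 2019).

Our upper bound uses the following rule. Its matrix $\mathsf A$ is triangular with diagonal entries $\beta$.

> **Algorithm 1: Cascaded slow momentum.** The parameters are $\gamma,\theta,\beta$. In round $t$, each worker does the following.
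> 1. Take the base steps (1) and set $d_t=x_{t,0}-x_{t,\tau}$.
> 2. Set $x_{t+1,0}=x_{t,\tau}-\theta\sum_{j=1}^p u_t^j$.
> 3. For $j=1,\dots,p$, set $u^j_{t+1}=\beta u_t^j+d_t+\theta\sum_{l<j}u_t^l$.

## 3 Related Work

Koloskova et al. (2020) analyze the base method (1) and obtain an $\epsilon^{-3}$ drift term. The case $p=0$ of our upper bound is therefore known. Quasi-global momentum (Lin et al., 2021) builds one private buffer from post-gossip displacements, and our cascade with $p=1$ is a close relative. A recent extension by Ghaderyan & Werner (2026) has a guaranteed linear-speedup threshold that is cubic in $m$.

Outer optimizers over gossip have recently been used to train language models (Kolehmainen et al., 2025; Cagnasso et al., 2026). The general template of Cagnasso et al. feeds the post-gossip displacement to an outer optimizer, as (2) does. Their convergence result treats identical data and a version that rescales the local displacement *before* gossip. That version lies outside our class.

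Faster rates are also available by redesigning the base algorithm. Huang et al. (2024) obtain a threshold of order $m^{5/3}$ with a communicated tracking variable. Lu & De Sa (2021) obtain nearly optimal rates with tracking and repeated gossip. Our question is what an outer rule can achieve when it sees only the displacement of an unchanged base algorithm.

The lower bounds for Local SGD by Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2024; 2026) concern convex losses and exact averaging. The analysis of outer optimizers by Khaled et al. (2025) has the same setting. We know of no earlier bound that determines the complexity of gossip-based slow momentum as a function of its number of buffers.

Our proofs borrow several tools. We use the chain function of Carmon et al. (2020), and an auxiliary sequence like that of Wang et al. Treating optimizers as feedback systems follows Lessard et al. (2016), and the cascade is a series of classical lag compensators. Spurious fixed points of local methods (Pathak & Wainwright, 2020) and cyclic counterexamples (Goujaud et al., 2023) are also established ideas.

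## 4 Theoretical Results

Let $\bar x_{t,k}$ be the average model and $J=\mathbf 1\mathbf 1^\top/m$.

**Assumption 1 (Smoothness).** Each $f_i$ is $L$-smooth, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (Noise).** Oracle calls use independent samples, are unbiased, and have variance at most $\sigma^2$.

**Assumption 3 (Heterogeneity).** For all $x$, $\frac1m\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

**Assumption 4 (Mixing).** The matrices $W_{t,k}$ are deterministic and doubly stochastic, and $\|W_{t,\tau-1}\cdots W_{t,0}-J\|_2\le\rho<1$ for all $t$.

The dimension is unrestricted. For a target accuracy $\epsilon>0$, put
$$q=p+1,\qquad S=\frac{L\Delta}{\epsilon^2},\qquad V=\frac{\sigma^2}{m\tau},\qquad \chi=1+\frac{\zeta+\sigma/\sqrt\tau}{\epsilon}.$$
The letters $c$ and $C$ denote positive universal constants.

**Theorem 1 (Upper bound).** *Let Assumptions 1–4 hold. Run Algorithm 1 with*
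$$\theta=\frac{1-\rho}{8q},\qquad 1-\beta=\theta\chi^{-1/q},\qquad \gamma=\frac{c\,\min\{(1-\beta)/q,\ \epsilon^2/V\}}{L\tau\,(1+\chi^{1/q})^p}.$$
*If*
$$T\ge C\,S\Big(\frac V{\epsilon^2}+\frac{q^2\chi^{1/q}}{1-\rho}\Big), \tag{3}$$
*then*
$$\frac1{\tau T}\sum_{t<T}\sum_{k<\tau}\mathbb E\|\nabla f(\bar x_{t,k})\|^2\le\epsilon^2. \tag{4}$$
*The same bound holds with $\frac1m\sum_i\mathbb E\|\nabla f(x^{(i)}_{t,k})\|^2$ as the summand.*

**The hard networks.** Let $4\mid m$. Let $\lambda\neq0$ be a complex number with $|\operatorname{Re}\lambda|,|\operatorname{Im}\lambda|\le\frac12$. The network $\mathcal N_\lambda$ has $W_{t,k}=I$ for $k<\tau-1$ and ends each round with the matrix
$$(W_\lambda)_{jl}=\frac{1+2\operatorname{Re}(\lambda\,\mathrm i^{\,j-l})}{m},\qquad \mathrm i=\sqrt{-1}.$$
It satisfies Assumption 4 with $\rho=|\lambda|$, and $W_\lambda\to J$ as $\lambda\to0$. For $m=4$, the value $\lambda=\frac12$ gives the lazy undirected ring, and $\lambda=\frac{1+\mathrm i}2$ gives the one-peer directed ring.

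We say that a method **fails at horizon $T$** if some instance satisfying Assumptions 1–3 has
$$\mathbb E\|\nabla f(\bar x_{t,k})\|^2>\epsilon^2\qquad\text{for every }t<T\text{ and }k<\tau.$$

**Theorem 2 (Lower bound).** *Consider $\mathcal N_\lambda$ with $\tau\ge3$. Suppose that $\epsilon\le\sigma$, $\epsilon\le\zeta/120$ and*
$$S\ge C\,q\log\frac{m\tau\chi(1+S)}{|\lambda|}. \tag{5}$$
*Then every $p$-buffer rule, with every $\gamma>0$, fails at every horizon*
$$T\le c\,S\,\chi^{1/q}.$$
*For learning rates with $\gamma\tau L\le\frac14$, the condition on $\zeta$ can be dropped, so the conclusion also covers identical data.*

The coefficients and $\gamma$ may depend on all problem parameters, on $T$ and on $\lambda$.

**Tightness.** For $\epsilon\le c\sqrt{L\Delta}$, every randomized algorithm needs $cL\Delta\sigma^2/\epsilon^4$ oracle calls in the worst case to reach $\mathbb E\|\nabla f\|\le\epsilon$ (Arjevani et al., 2023, Theorem 3). A round makes $m\tau$ calls, so the first term of (3) is necessary too. Thus, for fixed $p$ and under the hypotheses of Theorem 2, the optimal number of rounds for (4) on $\mathcal N_\lambda$ is
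$$\Theta\left(\frac{L\Delta\sigma^2}{m\tau\epsilon^4}+\frac{L\Delta}{\epsilon^2}\Big(\frac{\zeta+\sigma/\sqrt\tau}{\epsilon}\Big)^{1/(p+1)}\right).$$

**Effect of the exact average.** If $\lambda=0$, the workers agree after every round. Letting $\gamma\to0$ with $\alpha\gamma$ fixed then gives mini-batch SGD, which needs $O(S+SV/\epsilon^2)$ rounds and no buffers. A nonzero $\lambda$ enters Theorem 2 only through the logarithm in (5). Even an averaging error polynomially small in $\epsilon$ therefore incurs the full factor $\chi^{1/q}$.

**Effect of the buffers.** Local drift forces $\gamma\tau L\lesssim1/\chi$. If the rule keeps the workers together, its total response to a displacement over $n$ rounds is at most $(Cn)^q$. Moving a distance $\epsilon/L$ along a newly discovered direction then takes about $\chi^{1/q}$ rounds, and a hard instance has about $S$ such directions. Taking $p=\lceil\log\chi\rceil$ reduces the factor $q^2\chi^{1/q}$ in (3) to $O(\log^2(2\chi))$.

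**Corollary 1 (Linear speedup).** *Fix $L,\Delta,\sigma,\zeta>0$, $p$, $\rho$ and $\lambda$. The constants below may depend on these.*

1. *There is a constant $B_0$ such that, under Assumptions 1–4, Algorithm 1 achieves (4) with $\epsilon^2=B_0/\sqrt{m\tau T}$ whenever $T\ge(m\tau)^{(2p+3)/(2p+1)}$.*
2. *For every $B>0$ there is $c_B>0$ with the following property. On $\mathcal N_\lambda$ with $\tau\ge3$, every $p$-buffer rule, with every $\gamma$, fails for $\epsilon^2=B/\sqrt{m\tau T}$ whenever $T\le c_B(m\tau)^{(2p+3)/(2p+1)}$.*

All proofs are in Appendix A.

## 5 The Original Rule on Directed Networks

One buffer is enough for the exponent $5/3$. However, the heavy-ball form used by SlowMo cannot attain it on the directed members of our family.

**Theorem 3 (SlowMo-noaverage).** *Let the hypotheses of Theorem 2 hold with $p=1$, and let $\operatorname{Im}\lambda\ne0$. For all $\alpha,\gamma>0$ and $\beta\in[0,1]$, SlowMo-noaverage fails at every horizon*
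$$T\le c\,(\operatorname{Im}\lambda)^2\,S\,\chi.$$
*Consequently, for this rule, part 2 of Corollary 1 holds with $c_B(m\tau)^3$ as the bound on $T$.*

The choice $\alpha=1$, $\beta=0$ attains this order, by Theorem 1 with $p=0$. So $m^3\tau^3$ is the exact worst-case threshold for SGP-SlowMo-noaverage with plain SGD steps and doubly stochastic mixing. Algorithm 1 with $p=1$ lowers it to $(m\tau)^{5/3}$ with the same memory and communication.

## 6 Concluding Remarks

Within the class (2), removing the exact average has a polynomial worst-case cost, and the number of buffers determines its exponent. This does not contradict the experiments of Wang et al., which use particular losses, a different network and inner momentum.

We have not determined the optimal dependence on $1-\rho$ as $\rho\to1$, or the exact rate of the original rule on undirected networks. The lower bound does not cover time-varying or nonlinear outer rules.

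## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023. arXiv:1912.02365.
- M. Assran, N. Loizou, N. Ballas, M. Rabbat. Stochastic gradient push for distributed deep learning. *ICML*, 2019.
- P. Cagnasso, E. Belilovsky, E. Oyallon. Unifying local communications and local updates for LLM pretraining. arXiv:2606.11081, 2026.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- K. Chen, Q. Huo. Scalable training of deep learning machines by incremental block training with intra-block parallel optimization and blockwise model-update filtering. *ICASSP*, 2016.
- A. Douillard et al. DiLoCo: Distributed low-communication training of language models. arXiv, 2023.
- D. Ghaderyan, S. Werner. DPA: Decentralized primal averaging with quasi-global momentum for highly heterogeneous data. arXiv:2611.16871, 2026.
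- M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*, 2022.
- B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- K. Huang, S. Pu, A. Nedić. An accelerated distributed stochastic gradient method with momentum. arXiv, 2024.
- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
- A. Khaled et al. Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.
- J. Kolehmainen et al. NoLoCo: No-all-reduce low communication training method for large models. arXiv:2506.10911, 2025.
- A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.
- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
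- T. Lin, S. P. Karimireddy, S. Stich, M. Jaggi. Quasi-global momentum: Accelerating decentralized deep learning on heterogeneous data. *ICML*, 2021.
- Y. Lu, C. De Sa. Optimal complexity in decentralized training. *ICML*, 2021.
- J. Ma, D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*, 2019.
- K. K. Patel et al. The limits and potentials of Local SGD for distributed heterogeneous learning with intermittent communication. arXiv:2405.11667, 2024.
- K. K. Patel et al. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
- R. Pathak, M. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. *NeurIPS*, 2020.
- J. Wang, V. Tantia, N. Ballas, M. Rabbat. SlowMo: Improving communication-efficient distributed SGD with slow momentum. *ICLR*, 2020. arXiv:1910.00643.
- B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs Local SGD for heterogeneous distributed learning. *NeurIPS*, 2020.
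- M. Zhang, J. Lucas, G. Hinton, J. Ba. Lookahead optimizer: $k$ steps forward, 1 step back. *NeurIPS*, 2019.

## Appendix A: Proofs

Throughout, $h=\gamma\tau L$, $\delta=1-\rho$ and $Z=\zeta+\sigma/\sqrt\tau$.

### A.1 Equivalent Updates

Eliminating the buffers from (2) gives, at each worker,
$$x_{t,0}=x_0-\sum_{s<t}g_{t-s}\,d_s,\qquad G(w):=\sum_{j\ge1}g_jw^j=\frac{wK(w)}{1-w}, \tag{6}$$
where $K(w)=\alpha+w\,\mathsf c^\top(I-w\mathsf A)^{-1}\mathsf b$.

Hence $G=P/D$, where $P$ is a polynomial of degree at most $q$ with $P(0)=0$. The denominator $D(w)=(1-w)\det(I-w\mathsf A)$ is a product of $q$ factors $1-\beta_jw$ with $|\beta_j|\le1$.

The coefficients of $1/D$ are bounded in modulus by those of $(1-w)^{-q}$. Writing $\|P\|_1$ for the sum of the moduli of the coefficients, we obtain
$$\Gamma_n:=\sum_{j=1}^n|g_j|\le\|P\|_1\binom{n+q-1}{q}\le\|P\|_1\,n^q,\qquad \Gamma_0=0. \tag{7}$$

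In Algorithm 1, stage $j$ maps $d_t+\theta\sum_{l<j}u_t^l$ to $d_t+\theta\sum_{l\le j}u_t^l$. Each stage has transfer function $1+\theta w/(1-\beta w)$, so
$$K(w)=\Big(1+\frac{\theta w}{1-\beta w}\Big)^p. \tag{8}$$

### A.2 Proof of the Upper Bound

For a random stack $X$ of $m$ worker vectors, let $\|X\|_*^2=\frac1m\sum_i\mathbb E\|x^{(i)}\|^2$. For a single random vector, let $\|x\|_*^2=\mathbb E\|x\|^2$. For a scalar sequence, let $[a_t]=(\frac1T\sum_{t<T}a_t^2)^{1/2}$.

#### A.2.1 Bounding the disagreement

Put $c_{t,k}=\|(I-J)X_{t,k}\|_*$ and $\hat c_t=\max_{k<\tau}c_{t,k}$.

**Lemma 1.** *With $\theta,\beta$ as in Theorem 1 and $h\le\delta/6$, we have $L[\hat c_t]\le14hZ/\delta$.*

*Proof.* Doubly stochastic matrices commute with $J$ and have norm at most one. Unroll (1) over a round and apply $I-J$. The true gradients contribute at most $\gamma\tau(\zeta+L\hat c_t)$. The noise terms are martingale differences and contribute at most $\gamma\sigma\sqrt\tau$. Therefore
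$$\hat c_t\le c_{t,0}+\gamma\tau Z+h\hat c_t,\qquad c_{t,\tau}\le\rho c_{t,0}+\gamma\tau Z+h\hat c_t.$$
Since $h\le\frac12$, it follows that
$$\hat c_t\le2(c_{t,0}+\gamma\tau Z),\qquad c_{t,\tau}\le(\rho+2h)c_{t,0}+2\gamma\tau Z. \tag{9}$$

Let $U$ and $Y$ be the generating series of $(I-J)X_{t,0}$ and $(I-J)X_{t,\tau}$. Equation (6) gives $U=-G(U-Y)$. Thus
$$U=\frac{w}{1+E(w)}\,Y,\qquad E=(1-w)(M^p-1),\qquad M=\frac{1-\beta w}{1-\kappa w},$$
where $\kappa=\beta-\theta\in(0,1)$.

On the unit circle, $|M|^2$ is monotone in $\operatorname{Re}w$. Its values at $w=\pm1$ show that $|M|\le1+\theta$ there. We also have $M-1=-\theta w/(1-\kappa w)$ and $|1-w|\le2|1-\kappa w|$. Hence
$$|E|\le2\theta p(1+\theta)^p\le\tfrac14\delta e^{1/8}\le\delta/3.$$
By the maximum principle, this bound holds on the whole disc. The causal filter $w/(1+E)$ is therefore analytic there and bounded by $(1-\delta/3)^{-1}$.

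Parseval's identity, applied to $Y$ truncated at time $T$, gives $(1-\delta/3)[c_{t,0}]\le[c_{t,\tau}]$. With (9), this yields $[c_{t,0}]\le6\gamma\tau Z/\delta$ and then $[\hat c_t]\le14\gamma\tau Z/\delta$. ∎

#### A.2.2 Bounding the momentum lag

Write the mean displacement as $\gamma\tau(a_t+e_t)$. Here $a_t$ averages the $m\tau$ true gradients of round $t$, and $e_t$ averages their noise. The $e_t$ are martingale differences with $\|e_t\|_*^2\le V$.

Set $\eta=\gamma\tau K(1)\ge\gamma\tau$ and $\bar n=q/(1-\beta)$. Define the auxiliary sequence
$$y_0=x_0,\qquad y_{t+1}=y_t-\eta(a_t+e_t).$$
Let $r_t=\max_{k<\tau}\|X_{t,k}-\mathbf 1y_t^\top\|_*$, and put $\mathcal G=[\|\nabla f(y_t)\|_*]$ and $\mathcal E=L[r_t]$. Smoothness gives
$$\|a_t-\nabla f(y_t)\|_*\le Lr_t. \tag{10}$$

**Lemma 2.** *If, in addition, $\eta L\bar n\le\frac18$, then $\mathcal E\le\mathcal G/7+16hZ/\delta+\sqrt{\eta LV}$.*

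*Proof.* By (8), $K(w)/K(1)$ generates a probability distribution on the nonnegative integers. Let $\pi_j$ be its mass on $\{j,j+1,\dots\}$. Then
$$\sum_{j\ge1}\pi_j^2\le\sum_{j\ge1}\pi_j=\frac{K'(1)}{K(1)}\le\frac p{1-\beta}\le\bar n-1.$$
Averaging (6) over workers gives $\bar x_{t,0}-y_t=\eta\sum_{s<t}\pi_{t-s}(a_s+e_s)$. Young's convolution inequality, (10) and the orthogonality of the $e_s$ imply
$$[\|\bar x_{t,0}-y_t\|_*]\le\eta(\bar n-1)(\mathcal G+\mathcal E)+\eta\sqrt{(\bar n-1)V}.$$
Within a round,
$$\|\bar x_{t,k}-\bar x_{t,0}\|_*\le\gamma\tau\big(\|\nabla f(y_t)\|_*+Lr_t+\sqrt V\big).$$
Adding these bounds to that of Lemma 1, we get
$$\mathcal E\le\frac{14hZ}\delta+\eta L\bar n(\mathcal G+\mathcal E)+\eta L\sqrt{2\bar nV}\le\frac{14hZ}\delta+\frac{\mathcal G+\mathcal E}8+\frac{\sqrt{\eta LV}}2.$$
Rearranging proves the claim. ∎

#### A.2.3 Proof of Theorem 1

The stated parameters give $\eta L=c\min\{1/\bar n,\epsilon^2/V\}$ and $K(1)\ge\chi^{p/q}$. Hence $h=\eta L/K(1)\le c\delta/\chi$. Both lemmas apply when $c\le\frac18$.

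By smoothness and $\mathbb E\langle\nabla f(y_t),e_t\rangle=0$,
$$\mathbb Ef(y_{t+1})\le\mathbb Ef(y_t)-\eta\,\mathbb E\langle\nabla f(y_t),a_t\rangle+\eta^2L\big(\|a_t\|_*^2+V\big).$$
Sum over $t$, and use (10) and $\eta L\le\frac18$:
$$\mathcal G^2\le\frac\Delta{\eta T}+\mathcal G\mathcal E+\frac{(\mathcal G+\mathcal E)^2}8+\eta LV\le\frac\Delta{\eta T}+\frac{\mathcal G^2}2+\frac{5\mathcal E^2}4+\eta LV.$$
Lemma 2 gives $\mathcal E^2\le\frac2{49}\mathcal G^2+2(16hZ/\delta+\sqrt{\eta LV})^2$. Absorbing the $\mathcal G^2$ terms yields
$$(\mathcal G+\mathcal E)^2\le C'\Big(\frac\Delta{\eta T}+\eta LV+\frac{h^2Z^2}{\delta^2}\Big),$$
where $C'$ is universal and does not depend on $c$.

Both averages in Theorem 1 are at most $(\mathcal G+\mathcal E)^2$, by smoothness. Moreover, $\eta LV\le c\epsilon^2$ and $hZ/\delta\le c\epsilon$. Since $\bar n=8q^2\chi^{1/q}/\delta$, condition (3) with $C=8/c^2$ gives $\Delta/(\eta T)\le c\epsilon^2$. Taking $c$ small enough completes the proof. ∎

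### A.3 Proof of the Lower Bound

#### A.3.1 Preliminaries

Let $\Pi_{jl}=\mathrm i^{\,j-l}/m$. Then $J,\Pi,\bar\Pi$ are mutually orthogonal projections, and
$$W_\lambda=J+\lambda\Pi+\bar\lambda\bar\Pi.$$
In particular, $W_\lambda$ annihilates the alternating vector $((-1)^j)_j$.

Put $\mu=1-\lambda$, so that $\frac12\le|\mu|\le2$. Disagreement in the range of $\Pi$ is governed by the polynomial
$$Q=D+\mu P=\prod_{j=1}^q(1-z_jw),\qquad R:=|z_1|=\max_j|z_j|,$$
where some $z_j$ may be zero. Since $P=(Q-D)/\mu$, inequality (7) gives
$$\Gamma_n\le2\big((1+R)^q+2^q\big)n^q. \tag{11}$$

Fix a smooth function $b$ supported in $[-1,1]$ with $b(y)=y$ for $|y|\le\frac12$, and let $b_2=\max|b''|$. All final instances start at the origin. Those in Lemmas 3 and 4 have initial gap $O(\epsilon^2/L)$, which is at most $\Delta$ by (5).

We use the following result of Carmon et al. (2020), in the form of Lemma 2 of Arjevani et al. (2023). Let $\operatorname{prog}_a(x)$ be the largest $j$ with $|x_j|>a$, or zero if there is none.

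**Fact 1.** *For every $N\ge1$ there is a $152$-smooth function $\Phi_N$ on $\mathbb R^N$ with the following properties.*

1. *$\Phi_N(0)-\inf\Phi_N\le12N$, and $\|\nabla\Phi_N(x)\|_\infty\le23$ for all $x$.*
2. *$\operatorname{prog}_0(\nabla\Phi_N(x))\le\operatorname{prog}_{1/2}(x)+1$.*
3. *If $j=\operatorname{prog}_1(x)+1\le N$, then $|\partial_j\Phi_N(x)|>1$.*

#### A.3.2 Bounding the learning rate through heterogeneity

**Lemma 3.** *If $\zeta\ge120\epsilon$ and $h\ge30\epsilon/\zeta$, the method fails at every horizon.*

*Proof.* We construct a noiseless scalar instance with two properties: every worker has $d_0=0$, and $|f'(\bar x_{0,k})|\ge2\epsilon$ for all $k<\tau$. The buffers then remain zero, and every round repeats the first.

*Case 1: $\gamma L\ge4b_2$.* Order $\{0,\dots,\tau-1\}$ cyclically, with the even numbers ascending and then the odd numbers descending. The successor $j^+$ of $j$ satisfies $|j^+-j|\in\{1,2\}$. With $\ell=4b_2\epsilon/L\le\gamma\epsilon$, give every worker
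$$f(x)=2\epsilon\ell\sum_j(j-j^+)\,b\Big(\frac{x-2j\gamma\epsilon}\ell\Big).$$
The supports have disjoint interiors, so $f$ is $L$-smooth and $|f|=O(\epsilon^2/L)$. A gradient step maps $2j\gamma\epsilon$ to $2j^+\gamma\epsilon$. Both properties follow.

*Case 2: $\gamma L<4b_2$.* Put $r=8\epsilon/L$ and $a=2\gamma\epsilon+r$. Let $f'=2\epsilon$ on $[-a,\infty)$. To the left of $-a$, let $f'$ be linear with slope $L/2$ until it reaches zero, and zero beyond. Then $f(0)-\inf f=O(\epsilon^2/L)$.

For $s\in[0,L]$, define
$$\psi'(x)=\zeta/2+2\epsilon-f'(x)+s\min\{x_+,r\}.$$
Odd workers hold $f+\psi$ and even workers hold $f-\psi$. Both functions are $L$-smooth, and $|\psi'|\le\zeta/2+10\epsilon\le\zeta$.

After $k$ gradient steps and before gossip, the odd workers are at $-k\gamma(\zeta/2+2\epsilon)$. The even workers are at $v_k$, where $v_0=0$ and
$$v_{k+1}=v_k+\gamma\big(\zeta/2-2\epsilon+s\min\{v_k,r\}\big).$$
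Thus $v_k\ge0.4k\gamma\zeta$ and
$$\bar x_{0,k}=\gamma\sum_{j<k}\Big(\frac s2\min\{v_j,r\}-2\epsilon\Big). \tag{12}$$

For $s=0$, we have $\bar x_{0,\tau}<0$. The hypotheses and $\tau\ge3$ give $0.4(\tau-1)\gamma\zeta\ge r$, so $\min\{v_j,r\}\ge jr/(\tau-1)$ for $j<\tau$. For $s=L$, this yields $\bar x_{0,\tau}\ge\gamma\tau(Lr/4-2\epsilon)=0$. By continuity, some $s$ gives $\bar x_{0,\tau}=0$.

Fix that $s$. The vector of models just before gossip is alternating, so $W_\lambda$ maps it to zero and $d_0=0$.

Equation (12) with $k=\tau$ also forces $sr/2\ge2\epsilon$. A summand can therefore be negative only if $v_j<r$, which happens for at most $1+r/(0.4\gamma\zeta)$ indices. Hence $\bar x_{0,k}\ge-2\gamma\epsilon-5\epsilon r/\zeta\ge-a$, and $f'(\bar x_{0,k})=2\epsilon$. ∎

#### A.3.3 Bounding the learning rate through noise

**Lemma 4.** *If $h\le\frac14$ and $h\sigma/\sqrt\tau\ge27\epsilon$, the method fails at every horizon, on an instance with identical workers.*

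*Proof.* Put $\ell=3\epsilon/L$ and $\Lambda=2\pi\ell$, and let $\varphi'(x)=3\epsilon\sin(x/\ell)$. For $\xi$ uniform on $[0,1]$, use the scalar oracle
$$\frac\Lambda\gamma\left(\mathbb 1\Big\{\xi\le\frac1\tau+\frac{\gamma\varphi'(x)}\Lambda\Big\}-\frac1\tau\right).$$
The success probability lies in $[0,2/\tau]$. The oracle is unbiased, and its variance is at most $2\Lambda^2/(\gamma^2\tau)=72\pi^2\epsilon^2\tau/h^2\le\sigma^2$.

A local step adds $\Lambda/\tau$ and, on success, subtracts $\Lambda$. Modulo $\Lambda$, each worker therefore visits $\tau$ equally spaced points during a round, regardless of its samples.

Shifting all workers by $\Lambda/\tau$ at the start of a round cyclically permutes each worker's success probabilities. The joint law of their numbers of successes is unchanged. Since $W_\lambda\mathbf 1=\mathbf 1$, the joint law of their displacements is unchanged too.

Consider the $\tau$ runs started at $o_j=j\Lambda/\tau$, for $0\le j<\tau$. By induction over rounds, the joint law of $X_{t,0}-o_j\mathbf 1$ and the buffers does not depend on $j$.

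Define $\tilde x_{t,k}$ from $\bar x_{t,k}$ by replacing each indicator in round $t$ with $\mathbb 1\{\xi\le1/\tau\}$. The law of $\tilde x_{t,k}-o_j$ is independent of $j$, and
$$\mathbb E_j|\tilde x_{t,k}-\bar x_{t,k}|\le3\gamma\tau\epsilon=h\ell.$$
For $\tau\ge3$, we have $\frac1\tau\sum_j\sin^2(y+2\pi j/\tau)=\frac12$ for every $y$. Since $\sin^2$ is $1$-Lipschitz,
$$\frac1\tau\sum_j\mathbb E_j\,\varphi'(\bar x_{t,k})^2\ge9\epsilon^2\big(\tfrac12-h\big)>\epsilon^2. \tag{13}$$

Finally, take $f(x)=\frac1\tau\sum_j\varphi(\sqrt\tau x_j+o_j)$ on $\mathbb R^\tau$. In coordinate $j$, use an independent copy of the scalar oracle at $\sqrt\tau x_j+o_j$, divided by $\sqrt\tau$. This instance is $L$-smooth, has variance at most $\sigma^2$, and has gap at most $18\epsilon^2/L$. Its rescaled coordinates are the $\tau$ runs above, so $\mathbb E\|\nabla f(\bar x_{t,k})\|^2$ equals the left side of (13). ∎

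#### A.3.4 Bounding the speed of the outer rule

The next instance defeats both slow and unstable rules. A slow rule does not reach the end of the chain. Under an unstable rule, the workers scatter before reaching the end, and none of them observes the gradient at their average.

**Lemma 5.** *Assume (5) and $\epsilon\le\sigma$. Let $N=\lfloor c_0S\rfloor$ for a small universal constant $c_0$. Suppose that $h\le1$ and that $h\Gamma_{n-1}\le1$ for an integer $n\ge1$. The following hold on instances with identical workers.*

*(a) The method fails at every horizon $T\le Nn$.*

*(b) If $R^n\ge2$, the method fails at every horizon $T\le S\chi$.*

*Proof.* **The instance.** Let $\omega:\mathbb R\to[0,1]$ be smooth, zero on $[-\frac12,\frac12]$ and one outside $(-1,1)$, with $|\omega'|\le3$. The function
$$\Psi(x,y)=\Phi_N(x)+\omega(x_N)\,b(y)$$
is $C_0$-smooth for a universal $C_0\ge152$. Put $\ell=2C_0\epsilon/L$ and give every worker $f=2\epsilon\ell\,\Psi(\cdot/\ell)$. This function is $L$-smooth. Its initial gap is $O(N\epsilon^2/L)$, which is at most $\Delta$ for small $c_0$.

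We claim that
$$\|\nabla f(x,y)\|\ge1.8\,\epsilon\qquad\text{whenever }|y|\le\epsilon/L. \tag{14}$$
If $|x_N|>\ell$, then $\partial_yf=2\epsilon$. Otherwise, Fact 1 supplies a partial derivative of $\Phi_N$ with modulus above one. The added term changes it by at most $3/(2C_0)<0.1$. This proves (14).

The oracle adds independent noise, uniform on $[-\nu,\nu]$, to the $y$-derivative only. Define the *reference run* by deleting the term $\omega(x_N)b(y)$ and keeping the same noise. The actual and reference runs coincide as long as every query of the reference run satisfies
$$|x_N|\le\ell/2\quad\text{or}\quad|y|\ge\ell. \tag{15}$$

**Progress along the chain.** In the reference run, all workers have the same $x$-coordinates. The base steps of a round move each coordinate by at most $46\gamma\tau\epsilon\le h\ell/6$.

We show by induction over queries that the $j$th partial derivative vanishes in all rounds before $(j-1)n$. Suppose this holds for all queries before $(t,k)$. For every $j$ with $t<jn$, equation (6) gives
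$$|(x_{t,k})_j|\le\frac{h\ell}6(\Gamma_{n-1}+1)\le\frac\ell2.$$
By Fact 1, the current gradient is supported on the first $\lfloor t/n\rfloor+1$ coordinates. This closes the induction.

In particular, (15) holds for all $t<Nn$. Taking $\nu=0$ and using (14) proves (a).

**The average stays near $y=0$.** For (b), we may assume $T>Nn$. We may also assume $h\Gamma_T>1$, since otherwise (a) applies with $T+1$ in place of $n$. Set
$$\nu=\frac{\epsilon}{h(1+\Gamma_T)}\le\epsilon\le\sigma.$$
By (6), the reference run satisfies $|\bar y_{t,k}|\le\gamma\tau\nu(1+\Gamma_T)=\epsilon/L$ for all $t<T$ and $k<\tau$.

**The workers leave.** Let $\Xi_s\in\mathbb R^m$ hold the workers' noise sums in round $s$. In the $y$-coordinate, the vector of displacements is $(I-W_\lambda)y_{s,0}+\gamma W_\lambda\Xi_s$.

Write $H=G/(1+\mu G)=P/Q=\sum_jH_jw^j$. Solving (6) on each eigenspace of $W_\lambda$ gives
$$y_{t,0}=-\gamma\sum_{s<t}\Big(g_{t-s}J+2\operatorname{Re}(\lambda H_{t-s}\Pi)\Big)\Xi_s. \tag{16}$$

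Let $Q_1=\prod_{j\ge2}(1-z_jw)$, so that $Q_1H=P/(1-z_1w)$. For $t\ge q$, the coefficient of $w^t$ in this series is
$$z_1^tP(1/z_1)=-z_1^tD(1/z_1)/\mu.$$
Since $R^n\ge2$, we have $|D(1/z_1)|\ge(1-1/R)^q\ge(2n)^{-q}$. Also $\|Q_1\|_1\le(2R)^p$ and $n\le T$. Therefore
$$\max_{0\le s\le p}|H_{t-s}|\ge R^{t-p}(4T)^{-q}. \tag{17}$$

Fix a worker $j$ and a round $t\ge Nn$. Condition (5) ensures $N\ge4q$, so (17) applies. Choose $s$ attaining its maximum.

As $l$ varies, $\mathrm i^{\,j-l}$ takes all four values $\pm1,\pm\mathrm i$. Hence some entry in row $j$ of the matrix multiplying $\Xi_s$ in (16) has modulus at least $|\lambda H_{t-s}|/m$. Condition on all noise except one sample of the corresponding worker in round $s$. That sample has density at most $1/(2\nu)$, so
$$\Pr\big(|y^{(j)}_{t,0}|\le2\ell\big)\le\frac{2\ell m}{\gamma\nu|\lambda H_{t-s}|}=\frac{4C_0m\tau(1+\Gamma_T)}{|\lambda H_{t-s}|}.$$

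Inequality (11) gives $1+\Gamma_T\le5(2RT)^q$. We also have $R^{2q-t}\le R^{-Nn/2}\le2^{-N/2}$. By (17) and a union bound, the probability that $|y^{(j)}_{t,0}|\le2\ell$ for some $j$ and some $Nn\le t<T$ is at most
$$\frac{20C_0\,m^2\tau T\,(8T^2)^q}{|\lambda|}\,2^{-N/2}.$$
This is at most $\frac12$, by (5) and $T\le S\chi$.

Before gossip, a worker's $y$-coordinate moves by at most $\gamma\tau\nu\le\ell$ during a round. So with probability at least $\frac12$, condition (15) holds at every query and the two runs coincide. By (14),
$$\mathbb E\|\nabla f(\bar x_{t,k},\bar y_{t,k})\|^2\ge\tfrac12(1.8\epsilon)^2>\epsilon^2$$
for all $t<T$ and $k<\tau$. ∎

#### A.3.5 Proof of Theorem 2

We may assume that $h\le\frac14$ and $h\zeta\le30\epsilon$. If $\zeta\ge120\epsilon$, this follows from Lemma 3. If $\zeta<120\epsilon$, it follows from the alternative hypothesis $h\le\frac14$.

By Lemma 4, we may further assume that $h\sigma/\sqrt\tau\le27\epsilon$. Thus
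$$h\le\tfrac14,\qquad h\chi\le60. \tag{18}$$

If $R\ge2$, apply Lemma 5(b) with $n=1$.

If $R<2$, then (11) gives $\Gamma_j\le(10j)^q$ for all $j$. Take $n=1+\lfloor h^{-1/q}/10\rfloor$. Then $h\Gamma_{n-1}\le1$, and (18) gives $n\ge\chi^{1/q}/600$. Lemma 5(a) shows failure up to horizon $Nn\ge cS\chi^{1/q}$. ∎

### A.4 Special Case 1: Linear Speedup (Corollary 1)

Set $\epsilon^2=B/\sqrt{m\tau T}$. Then
$$\frac{SV}{\epsilon^2}=\frac{L\Delta\sigma^2}{B^2}\,T,\qquad \frac{\epsilon^{-2-1/q}}T=B^{-1-1/(2q)}\Big(\frac{(m\tau)^{2q+1}}{T^{2q-1}}\Big)^{1/(4q)}. \tag{19}$$

For part 1, the last factor in (19) is at most one, and $\epsilon^{-2}\le T/B$. Since $S\chi^{1/q}=O(\epsilon^{-2}+\epsilon^{-2-1/q})$, condition (3) holds for a large enough $B=B_0$.

For part 2, taking $c_B$ small forces $m\tau$ to be large, because $T\ge1$. Then $\epsilon$ is small, and $S\asymp\sqrt{m\tau T}$ dominates the logarithm in (5). So Theorem 2 applies. Finally, $S\chi^{1/q}\ge L\Delta\zeta^{1/q}\epsilon^{-2-1/q}$, and (19) gives $T\le cS\chi^{1/q}$ for small $c_B$. ∎

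### A.5 Special Case 2: SlowMo-noaverage (Theorem 3)

As in A.3.5, we may assume (18). Put $\iota=|\operatorname{Im}\lambda|$. For this rule,
$$g_j=\alpha(1+\beta+\dots+\beta^{j-1}),\qquad Q(w)=1-(1+\beta-\alpha\mu)w+\beta w^2.$$
Hence $z_1+\beta/z_1=1+\beta-\alpha\mu$ and $R\ge\sqrt\beta$.

Write $\max\{R,1\}=1+s$ and $u=1-\beta+2s$. The point $z_1+\beta/z_1$ lies in the centered ellipse with real semi-axis $a_+$ and imaginary semi-axis $a_-$, where $a_\pm=1+s\pm\beta/(1+s)$. These satisfy
$$1\le a_+\le1+\beta+u^2/2,\qquad 0\le a_-\le u.$$
The real part of the point is $X\ge1+\beta-3\alpha/2$, and its imaginary part has modulus $\alpha\iota$. Therefore
$$\alpha^2\iota^2\le a_-^2\Big(1-\frac{X^2}{a_+^2}\Big)\le2u^2(a_+-X)\le u^4+3\alpha u^2.$$
This forces $u\ge\iota\sqrt\alpha/2$, so one of two cases holds.

*Case 1: $1-\beta\ge\iota\sqrt\alpha/4$.* Then $g_j\le\alpha/(1-\beta)\le16/\iota^2$ for all $j$. Lemma 5(a) applies with $n=1+\lfloor\iota^2/(16h)\rfloor$, and (18) gives $n\ge\iota^2\chi/960$.

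*Case 2: $s\ge\iota\sqrt\alpha/8$.* Take $n=\lceil8/(\iota\sqrt\alpha)\rceil$. Then $R^n\ge1+ns\ge2$ and $\Gamma_{n-1}\le\alpha(n-1)^2\le64/\iota^2$. If $h\le\iota^2/64$, Lemma 5(b) applies. Otherwise (18) gives $\iota^2\chi<3840$, and Lemma 5(a) with $n=1$ suffices.

In both cases, the method fails at every horizon $T\le c\iota^2S\chi$. The statement on linear speedup follows from the calculation in A.4 with $\chi^{1/q}$ replaced by $\chi$. ∎
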